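# Near-Tight Round Complexity of Single-Gradient Federated Learning over Unreliable Networks: The Role of Reconnection Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many communication rounds Federated Learning (FL) needs to find an $\varepsilon$-stationary point of a smooth non-convex loss when links are unreliable and each contact with a client returns its gradient at one model. We prove a lower bound for every adaptive scheduling and aggregation rule. It depends on how often a client uploads twice in quick succession. For equally weighted clients, exact local gradients, unrestricted dimension and small $\varepsilon$, the bound is attained up to logarithmic factors in two settings. First, let $K$ clients share $N$ channels and connect independently in each round with probability $p\ge1/K$. The complexity is then $L\Delta\varepsilon^{-2}(1+\sqrt V/m+\min\{V/m,1/\sqrt{mp}\})$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, $m=\min\{N,pK\}$, and $V=\min\{K,\zeta^2/\varepsilon^2\}$ for gradient dissimilarity $\zeta$. Second, for independent renewal links and a sufficiently large population, we determine the complexity for every law of the reconnection time. Bursty, memoryless and periodic links with the same connection probability can have polynomially different complexities.**

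***Index Terms*—Federated learning, unreliable links, scheduling policy, variance reduction, lower bound.**

## I. Introduction

A wireless FL server can hear only the clients whose links are working, and only a few at a time. Feng et al. [1] analyze such a server when it reuses stored gradients, under Random Scheduling (RS) or Age-Based Scheduling (ABS) [2], with or without momentum. They bound the squared gradient norm after $T$ rounds by $O(1/\sqrt T)$, which corresponds to $O(\varepsilon^{-4})$ rounds. Their constants grow with the mean staleness. They also conclude that scheduling and bandwidth stop helping when links are very unreliable.

These guarantees concern two particular algorithms. We ask which property of the network limits all algorithms that use such uploads. A server can cancel the bias of a client by comparing two of its gradients. With one gradient per contact, this works only if the client returns before the model has moved far. We show that this requirement sets the complexity.

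### A. Related Works

MIFA [3], FedVARP [4] and SCAFFOLD [5] use stored uploads to offset partial participation. For a sum of $K$ functions, non-convex SAGA [6] uses $O(K+K^{2/3}\varepsilon^{-2})$ gradients. SPIDER [7] and nested variance reduction [8] improve the factor $K^{2/3}$ to about $\sqrt K$ by evaluating a sampled function at two points. Their federated counterparts [9], [10] make the same demand on each contact.

On the converse side, Carmon et al. [11] prove the noiseless $\varepsilon^{-2}$ bound. Arjevani et al. [12] prove an $\varepsilon^{-4}$ bound under bounded variance and an $\varepsilon^{-3}$ bound for mean-squared smooth oracles. The former does not apply to smooth client losses. The closest work is by Peng, Tang and Jia [13], who prove the bound $\Omega(K+\sqrt KL\Delta\varepsilon^{-2})$ for individually smooth sums. These bounds allow a function to be queried again at once, so they do not measure the cost of waiting for a client.

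Our construction takes gated chains and a bounded radial map from [11]. From [13] it takes the idea of giving every client a weak copy of each hidden direction, which accounts for the term $\sqrt V/m$. Our algorithms adapt the nested estimator of [8] and the control variates of [5].

### B. Research Objectives and Contributions

We seek the minimax number of rounds when each contact returns one gradient. The results assume smooth, equally weighted losses with bounded dissimilarity, unrestricted dimension and small $\varepsilon$. The upper bounds use exact local gradients.

- We prove a lower bound for arbitrary links and adaptive policies in terms of the gaps between a client's uploads. The proof makes each client's bias change on all time scales, in a way the server cannot measure in advance.
- For the memoryless links of [1] with $pK\ge1$, we match the bound up to logarithmic factors. Besides reducing throughput, unreliability costs a term $\min\{V/m,1/\sqrt{mp}\}$.
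- For renewal links and large $K$, we match the bound up to logarithmic factors for every reconnection law.

Section II gives the model, Section III the theorems, and Section IV their consequences. Section V concludes, and the Appendix contains the proofs.

## II. System Model

A server and $K$ clients minimize $f=\frac1K\sum_{k=1}^Kf_k$, starting from $\boldsymbol w=0$. In round $t$ the server sees which clients are connected and selects a set $S_t$ of at most $N$ of them. It sends each selected client $k$ a model $\boldsymbol w$, possibly a different one for each, and receives $\nabla f_k(\boldsymbol w)$. After $T$ rounds it outputs a point.

A *protocol* is any measurable randomized rule, defined in every dimension, that makes these choices from the past. It may know all problem parameters and has unlimited memory. Links are independent of the losses and of the server's actions. We pay particular attention to two link models.

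### A. Memoryless Links

Each client is connected with probability $p$, independently across clients and rounds. If more than $N$ are connected, RS selects $N$ of them uniformly, and ABS selects the $N$ that have waited longest since their last upload. Otherwise both select all connected clients.

### B. Renewal Links

The rounds in which a client is connected form a stationary renewal process, independently across clients. The *reconnection time* $U\ge1$ is the gap between consecutive connected rounds, and $p=1/\mathbb E[U]>0$. Memoryless links, two-state Markov links and periodic duty cycles are examples.

**Remark 1:** *Protocols include Algorithms 1 and 2 of [1] with one local step and a zero initial gradient table, for all step sizes and momentum weights. The lower bounds cover their stochastic gradients, because a client may hold a single sample. Several local steps at different models are not covered.*

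## III. Analysis

### A. Preliminaries

*1) Upload Gaps:* For $k\in S_t$, let $X_{k,t}$ be the number of rounds since the previous upload of client $k$, with $X_{k,t}=\infty$ at its first upload. Let $\Psi:(0,\infty)\to(0,m]$. A $T$-round protocol has *profile* $(m,\Psi)$ if, on every admissible instance and for every $u>0$,

$$\mathbb E\sum_{t=1}^T|S_t|\le mT,\qquad \mathbb E\sum_{t=1}^T\sum_{k\in S_t}\min\Big\{1,\frac{u^2}{X_{k,t}^2}\Big\}\le\Psi(u)T.\tag{1}$$

Thus $m$ bounds the throughput, and $\Psi(u)$ bounds the rate of returns within about $u$ rounds.

*2) Assumptions:* An instance is *admissible* if it satisfies Assumptions 1 and 2. The letters $c,c',c_0,c_1,\dots$ and the constants in $O(\cdot)$ are universal. Put

$$V=\min\{K,\zeta^2/\varepsilon^2\},\qquad\Lambda=\log_2(2V).$$

**Assumption 1:** *Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2:** *$\|\nabla f_k(\boldsymbol w)-\nabla f(\boldsymbol w)\|\le\zeta$ for all $k$ and $\boldsymbol w$.*

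**Assumption 3:** *$\varepsilon\le\zeta$ and $L\Delta/\varepsilon^2\ge c_0\Lambda^2\sqrt V$, where $c_0$ is sufficiently large.*

The gradient bound $C$ of [1] implies Assumption 2 with $\zeta=2C$. Assumption 3 holds for all sufficiently small $\varepsilon$ and is in force throughout.

Let $T^*$ be the least $T$ for which some protocol, on every admissible instance, outputs a point with $\|\nabla f\|\le\varepsilon$ with probability at least $1/2$.

### B. A Lower Bound for Every Policy

Define

$$\Gamma(m,\Psi)=\max\Big\{1,\ \sup_{0<u\le V/m}\min\big\{u,\sqrt{u/\Psi(u)}\big\}\Big\}.\tag{2}$$

**Theorem 1:** *Under any link process, let a $T$-round protocol have profile $(m,\Psi)$, and suppose that*

$$T\le\frac{c}{\Lambda^2}\,\frac{L\Delta}{\varepsilon^2}\,\Gamma(m,\Psi).$$

*Allow it to output up to $T+1$ points. There is an admissible instance on which, with probability at least $2/3$, all outputs have $\|\nabla f\|>\varepsilon$. This instance also satisfies $\|\nabla f_k\|\le\zeta+\sqrt{L\Delta}$ everywhere.*

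*Proof:* See Appendix A. □

Taking the iterates as outputs gives $\min_t\mathbb E\|\nabla f(\boldsymbol w_t)\|^2\ge2\varepsilon^2/3$, in the criterion of [1].

### C. FL over Memoryless Links

**Theorem 2:** *For memoryless links with $pK\ge1$, let $m=\min\{N,pK\}$ and*

$$\Gamma_p=1+\frac{\sqrt V}{m}+\min\Big\{\frac Vm,\frac1{\sqrt{mp}}\Big\}.\tag{3}$$

*Then*

$$c\Lambda^{-2}\frac{L\Delta}{\varepsilon^2}\Gamma_p\le T^*\le c'\Lambda^{3/2}\frac{L\Delta}{\varepsilon^2}\Gamma_p.$$

*If the server must use RS, the same bounds hold with $\Gamma_p$ replaced by $1+\min\{V,\sqrt K\}/m$.*

*Proof:* See Appendices B and C. □

The upper bound comes from Algorithm 1, which broadcasts one model per round. It stores gradients from more clients than it will need and later schedules those that reconnect first. The step length is $h=\varepsilon/(8L)$ and the number of steps is $n=\lceil128L\Delta/\varepsilon^2\rceil$. Appendix C specifies the remaining parameters.

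> **Algorithm 1** Nested estimation with callback pools
>
> **Parameters:** a power of two $D$, batch sizes $B_r$, pool sizes $M_r$. Set $\boldsymbol w_0=0$.
>
> **for** $s=0,\dots,n-1$, with all uploads evaluated at $\boldsymbol w_s$:
> 1. Let $r$ be the largest power of two that divides $s$ and is at most $D$.
> 2. If $r=D$, collect an anchor batch and let $\boldsymbol v_s$ be its mean gradient.
> 3. If $r<D$, collect $B_r$ members of the pool $\mathcal P_s$. Let $\boldsymbol v_s$ be $\boldsymbol v_{s-r}$ plus their mean of $\nabla f_k(\boldsymbol w_s)-\nabla f_k(\boldsymbol w_{s-r})$.
> 4. For each power of two $r'<r$ with $s+r'<n$, collect a new pool $\mathcal P_{s+r'}$ of $M_{r'}$ clients and store their gradients.
> 5. Set $\boldsymbol w_{s+1}=\boldsymbol w_s-h\boldsymbol v_s/\|\boldsymbol v_s\|$, with $0/0=0$.
>
> **Output:** $\boldsymbol w_s$ for a uniformly random $s<n$.

ABS suppresses short gaps, so Theorem 1 gives it a larger lower bound, which we do not claim is tight.

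**Corollary 1:** *For memoryless links with $pK\ge\max\{4N,16\ln K\}$, a protocol that uses ABS needs at least $c\Lambda^{-2}L\Delta\varepsilon^{-2}\min\{V,K^{2/3}\}/N$ rounds.*

*Proof:* See Appendix B. □

### D. FL over Renewal Links

**Theorem 3:** *For renewal links, let*

$$\phi(u)=\mathbb E\min\{1,u^2/U^2\},\qquad\Gamma_U=\Gamma(N,N\phi).$$

*For every $K$, we have $T^*\ge c\Lambda^{-2}L\Delta\varepsilon^{-2}\Gamma_U$. Moreover,*

$$T^*\le T_1:=c'\Lambda^2\frac{L\Delta}{\varepsilon^2}\Gamma_U$$

*whenever $K\ge\max\{\zeta^2/\varepsilon^2,\,256(NT_1/p)^2\}$.*

*Proof:* See Appendices B and D. □

## IV. Consequences for Network Design

We ignore powers of $\Lambda$ in this section. The first two subsections concern memoryless links.

### A. How Far the $1/\sqrt T$ Rate Can Be Improved

If $K\ge(\zeta/\varepsilon)^4$, every protocol that uses RS needs order $L\Delta\zeta^2/(m\varepsilon^4)$ rounds. The same holds for ABS under the condition of Corollary 1. In this range no momentum or aggregation rule improves the exponent in [1].

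If $p\le m(\varepsilon/\zeta)^4$, no scheduling policy improves it either. As the accuracy increases, the term $1/\sqrt{mp}$ takes over. It dominates (3) when $mp\le1$ and $\sqrt{m/p}\le V\le m/p$.

### B. When Scheduling and Bandwidth Help

If $pK\le N$, RS is minimax optimal and extra channels do not help. This supports the conclusion of [1] in that range.

A small $p$ alone does not imply that conclusion. Suppose that $pK>N$, $Np\le1$ and $\sqrt K\le V\le N/p$. Optimal scheduling then beats RS by the factor $\sqrt{pK/N}$. Its complexity is $L\Delta/(\varepsilon^2\sqrt{Np})$, so bandwidth and reliability enter only through their product.

### C. Links with the Same Connection Probability

For the following links, substitution in (2) gives $\Gamma_U\asymp1+\sqrt V/N+\min\{V/N,\Pi\}$.

| Links | Order of $\phi(u)$ for $u\ge1$ | $\Pi$ |
|---|---|---|
| Bursty, $\mathbb P(U=1)\ge1/2$ | $1$ | $0$ |
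| Memoryless | $\min\{1,pu\}$ | $(Np)^{-1/2}$ |
| Periodic, $U=1/p$ | $\min\{1,p^2u^2\}$ | $(Np^2)^{-1/3}$ |

For any reconnection law, Jensen's inequality gives

$$\phi(u)\ge\mathbb E(1+U/u)^{-2}\ge\big(1+\tfrac1{pu}\big)^{-2}\ge\tfrac14\min\{1,p^2u^2\}.$$

In a large population, periodic links are therefore the worst renewal links with a given $p$, although they minimize the mean time since the last connection.

## V. Conclusion

With one gradient per contact, the complexity of non-convex FL depends on how soon clients can be heard again. We determined this dependence up to logarithmic factors for memoryless links, and for all renewal links in a large population. The exact logarithms, renewal links with few clients, and uploads formed from several local steps remain open.

## Appendix

### A. Proof of Theorem 1

Fix $u\in(0,V/m]$ and put $R=\max\{1,\sqrt{u\Psi(u)}\}$, so that $R\le\sqrt V$. For small constants $c_1$ and $c_2$, let

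- $r=c_1R$;
- $\ell_*$ be the largest power of two not exceeding $\sqrt V/R$;
- $n$ be the largest multiple of $\ell_*$ not exceeding $c_2L\Delta/(\varepsilon^2\Lambda^2R)$.

By Assumption 3, $n\ge2\ell_*$, and $n$ is at least half of the last quantity.

We show that the protocol fails if $T\le c\,n\max\{1,u\}$. This proves the theorem: we have $u/R=\min\{u,\sqrt{u/\Psi(u)}\}$, and the choice $u=1/m$ gives $R=1$.

*1) The instance.* A *node* is an interval $I=\{i\ell+1,\dots,(i+1)\ell\}\subseteq\{1,\dots,n\}$ whose length $\ell\le\ell_*$ is a power of two. We write $j$ for the *leaf* $\{j\}$. There are at most $2n$ nodes and at most $\Lambda$ lengths.

The model consists of a clock $z\in\mathbb R$, a register $y\in\mathbb R^d$, and a block $x_I\in\mathbb R^d$ for each node. The hidden vectors $s_I$ and $\xi_{k,I}$ are the columns of a matrix $\Theta$ with independent $\mathcal N(0,1/d)$ entries. Call $\Theta$ *regular* if its singular values lie in $[0.9,1.1]$. The number of columns does not depend on $d$, so $\Theta$ is regular with probability tending to one as $d\to\infty$.

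Let $\theta=1/5000$, $\rho(x)=\sqrt{1+\|x\|^2}$ and $\sigma(x)=\nabla\rho(x)=x/\rho(x)$. Fix the following scalar functions.

- $g$ is smooth and nondecreasing, with $g=0$ on $(-\infty,2\theta]$ and $g=1$ on $[3\theta,\infty)$.
- $\psi(0)=0$ and $\psi'(\lambda)=\min\{1,(\lambda-\theta)_+/\theta\}$.
- $a$ and $\bar a$ are smooth with values in $[0,1]$. The function $a$ equals $1$ on $[1/4,3/4]$ and vanishes outside $(0,1)$. The function $\bar a$ equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$.
- $\chi(z)=\min\{1,(3/2-2|z|)_+\}$, whose integer translates sum to one, and $\Phi(z)=\int_{-\infty}^z\chi$.
- $Z'(z)=1-2\sum_{i\le0}\chi(z-i)$ and $\min Z=0$.

Define

$$\lambda_I=\langle s_I,\sigma(x_I/|I|)\rangle,\qquad G_I=g(\lambda_I),\qquad P_j=\prod_{I\ni j}G_I.$$

For a node with halves $I'$ and $I''$, put $Q_I=G_{I'}+G_{I''}$. For leaves, put $Q_1=1$, $Q_n=0$, and $Q_j=G_{j+1}$ otherwise. The common part of the losses is

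$$\begin{aligned}F={}&B\Big[Z(z)-2\sum_{j=1}^n\Phi(z-j)G_j\Big]+\rho(y)-\sum_{j=1}^n\psi(\lambda_j)\\&+\sum_I|I|\big[\rho(x_I/|I|)-Q_I(2+\lambda_I)\big]\\&-\sum_{j=1}^{n-1}a(z-j)\Big[P_j\big(2+\langle s_{j+1},\sigma(y)\rangle\big)+\tfrac1{10}\langle\sigma(x_{j+1}),\sigma(y)\rangle\Big],\end{aligned}\tag{4}$$

where $B=1+4\max|a'|$. The last line pulls the register toward the next hidden direction and copies it into the next leaf.

Client $k$ has the loss $F+E_k$, where

$$E_k=-r\sum_I|I|^2\,b_I\,\langle\xi_{k,I},\sigma(y/|I|)\rangle.\tag{5}$$

Here $b_j=a(z-j)P_j$ for leaves, and $b_I=\bar a((z-\min I)/|I|)\,G_I$ for other nodes. These definitions give

$$0\le b_j\le b_I\le G_I\quad\text{whenever }j\in I.\tag{6}$$

So the next direction is visible only together with noise at every scale. The noise of node $I$ cannot be observed while $G_I=0$.

*2) Admissibility.* Let $\Theta$ be regular. The map $\sigma$ and its first two derivatives are bounded independently of $d$. The first and second derivatives of $G_I$ are $O(|I|^{-1})$ and $O(|I|^{-2})$, so those of $P_j$ are $O(1)$.

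Each block $x_I$ occurs in $O(1)$ terms of the first two lines of (4). At any $z$, at most two of the values $\chi(z-j)$ and at most one of the values $a(z-j)$ are nonzero. Hence $\nabla F$ is $O(1)$-Lipschitz, $\|\nabla F\|=O(\sqrt n)$, and $F(0)-\inf F=O(n\Lambda)$.

In (5), at most three terms of each length are nonzero at any point. A term of length $\ell$ has value $O(r\ell^2)$, gradient $O(r\ell)$ and Hessian $O(r)$. Hence $\nabla E_k$ is $O(r\Lambda)$-Lipschitz and $\|\nabla E_k\|=O(c_1\sqrt V)$.

The average $\bar E$ of the $E_k$ has the form (5) with vectors of norm at most $1.1/\sqrt K$. Since $V\le K$, a small $c_1$ gives

$$\|\nabla\bar E\|\le\theta,\qquad|\bar E|=O(n),\qquad\|\nabla E_k-\nabla\bar E\|\le\theta\sqrt V.$$

Set $f_k(\boldsymbol w)=(\varepsilon\varsigma/\theta)(F+E_k)(\boldsymbol w/\varsigma)$, where $\varsigma$ is a large constant multiple of $\varepsilon\Lambda R/L$. These losses are $L$-smooth and have dissimilarity at most $\varepsilon\sqrt V\le\zeta$. For small $c_2$, the initial gap is at most $\Delta$ and $\|\nabla f\|\le\sqrt{L\Delta}$.

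Moreover, $\|\nabla F\|>2\theta$ implies $\|\nabla f\|>\varepsilon$ at the corresponding point. We work with the unscaled losses from now on.

*3) Stationary points.*

**Lemma 1:** *Let $\|s\|\le2$, $0<\alpha\le1$ and $\langle s,v\rangle\ge\alpha(1+\|v\|)$. If $e=\sigma(x)-D\sigma(x)v$ has norm at most $\alpha/8$, then $\langle s,\sigma(x)\rangle\ge\alpha/6$.*

*Proof:* We have $D\sigma=(\mathrm{Id}-\sigma\sigma^\top)/\rho$, with eigenvalues $\rho^{-1}$ and $\rho^{-3}$. Thus $\kappa\sigma=v/\rho+e$, where $\kappa=1+\langle\sigma,v\rangle/\rho$.

We first show that $\kappa>0$. This is clear if $\langle\sigma,v\rangle\ge0$. Otherwise $\langle e,\sigma\rangle\ge\|\sigma\|^2$, so $\|\sigma\|\le1/8$ and $\rho^2\le64/63$. Then $\|v\|/\rho^3\le\|D\sigma\,v\|\le1/4$, which gives $\kappa>0$.

Put $b=(1+\|v\|)/\rho$. Since $\rho^{-2}+\|\sigma\|^2=1$, we have $b\ge\rho^{-1}+\|\sigma\|-\|e\|\ge1/2$. Therefore $\kappa\le1+b\le3b$ and $\kappa\langle s,\sigma\rangle\ge\alpha b-\alpha/4\ge\alpha b/2$. □

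**Lemma 2:** *If $\Theta$ is regular and $\|\nabla F\|\le2\theta$ at a point, then $G_n=1$ there.*

*Proof:* Expression (4) is nonincreasing in each $\lambda_I$. Hence

$$\nabla_{x_I}F=\sigma(x_I/|I|)-D\sigma(x_I/|I|)(A_Is_I+o_I),$$

where $\|o_I\|\le1/10$ and $A_I\ge Q_I$. For leaves, $A_j\ge Q_j+\psi'(\lambda_j)$. If $A_I\ge1$, Lemma 1 applies with $\alpha=1/4$ and gives $\lambda_I\ge1/24$, so $G_I=1$.

It follows that $G_1=1$, that $G_j>0$ implies $G_j=1$, and that $G_{j+1}=1$ implies $G_j=1$. So for some $j$, the leaves $1,\dots,j$ have $G=1$ and the others have $G=0$. A node also has $G_I=1$ if one of its halves does. Hence $P_j=1$.

Suppose that $j<n$. The $z$-derivative of the first bracket in (4) is $1-2\sum_{i\le j}\chi(z-i)$, which equals $\pm1$ outside $(j+1/4,j+3/4)$. By the choice of $B$, the clock lies in this interval. Thus $a(z-j)=1$ and

$$\nabla_yF=\sigma(y)-D\sigma(y)\big(s_{j+1}+\tfrac1{10}\sigma(x_{j+1})\big).$$

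Lemma 1 gives $\langle s_{j+1},\sigma(y)\rangle\ge1/24$. For the block $x_{j+1}$, the vector $v=A_{j+1}s_{j+1}+\sigma(y)/10$ then satisfies

$$\langle s_{j+1},v\rangle\ge0.81A_{j+1}+\tfrac1{240}\ge\tfrac1{264}(1+\|v\|).$$

Since $2\theta<1/(8\cdot264)$, Lemma 1 gives $\lambda_{j+1}\ge1/1584>3\theta$. This contradicts $G_{j+1}=0$. □

*4) What the server can learn.* A *left query* returns $\Theta^\top x$, and a *right query* returns $\Theta\gamma$. The next lemma uses standard Gaussian conditioning, as in [14].

**Lemma 3:** *Consider a bounded number of adaptive left and right queries, with the bound independent of $d$. With probability tending to one as $d\to\infty$, every left query $x$ satisfies $\|P_{\mathcal C^\perp}\Theta^\top x\|\le\theta\|x\|/2$. Here $\mathcal C$ is the span of the earlier right queries, and $P$ denotes orthogonal projection.*

*Proof:* Let $\mathcal X$ be the span of the earlier left queries. Given the past, the block $P_{\mathcal X^\perp}\Theta P_{\mathcal C^\perp}$ has the Gaussian law it would have for fixed subspaces. This follows by induction, since each answer reveals an orthogonal component of this block and leaves the complementary component independent.

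Orthonormalize the left queries in order. Each new basis vector $x'$ has $\mathbb E\|P_{\mathcal C^\perp}\Theta^\top x'\|^2\le M/d$, where $M$ is the number of columns. Enlarging $\mathcal C$ can only decrease this norm. Expand each left query in the basis, and apply the Cauchy–Schwarz and Markov inequalities. □

We simulate the protocol in *stages* $j=1,2,\dots$, stopping if stage $n$ is reached. In stage $j$, a node is *revealed* if $\min I\le j$. Its vector $s_I$ is then obtained by a right query. The simulator answers the protocol as if $\lambda_I=0$ for every unrevealed node.

In each round, the simulator first makes left queries at all blocks $y$ and $x_I$ of all models sent. This determines every scalar in the replies. For an unrevealed node, $Q_I=0$ and $g'(0)=\psi'(0)=0$, so the $x_I$-gradient does not involve $s_I$. The only unknown vector in the reply of client $k$ lies in the $y$-gradient. It is supplied by the right query

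$$\gamma=\sum_{i\le j}\frac{b_i}{\rho(y)}\,e(s_{i+1})+r\sum_I\frac{|I|\,b_I}{\rho(y/|I|)}\,e(\xi_{k,I}),\tag{7}$$

where $e(\cdot)$ is the coordinate vector of a column of $\Theta$.

Consider an upload in stage $j$ by a client whose previous upload was in stage $j-\delta$, with $\delta=\infty$ if there was none. Let $\ell$ be the largest power of two not exceeding $\min\{\max\{\delta,1\},\ell_*\}$. Give the upload the *charge*

$$\frac1{r^2\ell^2}\le\frac4{r^2(\delta+1)^2}+\frac1{r^2\ell_*^2}.\tag{8}$$

A stage ends after the first round in which its total charge exceeds $\theta^2/16$.

**Lemma 4:** *At the start of every round, $\|P_{\mathcal C}e(s_I)\|\le\theta/4$ for every unrevealed node $I$.*

*Proof:* In stage $j$, the only unrevealed $s_I$ that can have occurred in a right query is $s_{j+1}$. We construct a vector $e(s_{j+1})-\sum_kh_ke(\xi_{k,I_k})$ orthogonal to $\mathcal C$. The sum runs over the clients that have uploaded in this stage.

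If client $k$ has uploaded more than once in this stage, take $I_k=\{j\}$ and $h_k=1/r$. In each of its queries (7), the coefficient of $\xi_{k,j}$ is $r$ times that of $s_{j+1}$, as required.

If it has uploaded once, let $I_k\ni j$ have the length $\ell$ used in its charge. This node was unrevealed at its earlier uploads. By (6), those queries involve neither $\xi_{k,I_k}$ nor $s_{j+1}$. At the model of its upload in this stage, set

$$h_k=\frac{b_j\,\rho(y/\ell)}{r\ell\,b_{I_k}\,\rho(y)},$$

with $h_k=0$ if $b_j=0$. This gives orthogonality, and (6) gives $0\le h_k\le1/(r\ell)$.

All other right queries vanish on the coordinates used. Therefore $\|P_{\mathcal C}e(s_{j+1})\|^2\le\sum_kh_k^2$, which is at most the current charge. □

Treat the outputs as models sent in one further round. Suppose that $\Theta$ is regular and that the event of Lemma 3 holds. Then every model sent has

$$|\lambda_I|\le1.1\cdot\theta/4+\theta/2<\theta$$

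at all unrevealed nodes. The functions $g$ and $\psi$ vanish on $(-\infty,\theta]$, so the simulated and true runs coincide. If fewer than $n-1$ stages are completed, all outputs have $G_n=0$. By Lemma 2, they all fail.

*5) Counting stages.* Let stage $j$ end in round $t_j$, with $t_0=0$. Call a completed stage $j$ *slow* if $t_j-t_i>u(j-i)$ for some $i<j$.

There are at most $T/u$ slow stages. To see this, take the last slow $j$ and a corresponding $i$, remove the stages in $(i,j]$, and repeat among the stages up to $i$. The removed intervals are disjoint and last more than $u$ rounds per stage on average.

In a completed stage that is not slow, an upload with finite $\delta$ has $X_{k,t}\le t_j-t_{j-\delta-1}\le u(\delta+1)$. By (8), the total charge of all such stages is at most

$$Y=\sum_t\sum_{k\in S_t}\Big(\frac4{r^2}\min\Big\{1,\frac{u^2}{X_{k,t}^2}\Big\}+\frac1{r^2\ell_*^2}\Big),$$

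which we evaluate on the true run. We have $r^2\ge c_1^2u\Psi(u)$ and $r^2\ell_*^2\ge c_1^2V/4\ge c_1^2mu/4$. So (1) gives $\mathbb E[Y]=O(T/u)$ for every regular $\Theta$.

By Markov's inequality, with probability at least $3/4-o(1)$, the matrix is regular, the runs coincide, and the number of completed stages is at most

$$T/u+16Y/\theta^2=O(T/u).$$

This number is also at most $T$. It is therefore less than $n-1$ when $T\le c\,n\max\{1,u\}$. Take $d$ large and average over $\Theta$ to obtain a regular matrix with failure probability at least $2/3$. □

### B. Proofs of Corollary 1 and the Lower Bounds in Theorems 2 and 3

After an upload, the client's next gap is at least its reconnection time. Under renewal links, this time has the law of $U$ and is independent of the past. Every protocol therefore has profile $(m,m\phi)$ with $m=\min\{N,pK\}$, and hence also profile $(N,N\phi)$. Theorem 1 now gives the lower bound in Theorem 3.

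For memoryless links,

$$\phi(u)\le p\sum_{x\ge1}\min\{1,u^2/x^2\}\le2pu,$$

and also $\phi\le1$. Taking $u=V/m$ in (2) gives $\Gamma(m,m\phi)\ge c\Gamma_p$. Under RS, the upload gaps are geometric with parameter at most $m/K$. The same calculation then applies with $m/K$ in place of $p$.

For ABS, at least $K/2$ clients have not uploaded in the last $K/(2N)$ rounds, and they have priority. By the Chernoff bound, fewer than $N$ of them are connected with probability at most $e^{-pK/16}\le1/K$. So ABS has profile $(N,\Psi)$ with

$$\Psi(u)=N\min\{1,\ 4N^2u^2/K^2+1/K\}.$$

At $u=\min\{V,K^{2/3}\}/N$ we have $u\Psi(u)\le5$. Hence $\Gamma\ge u/\sqrt5$. □

### C. Proof of the Upper Bound in Theorem 2

*1) Descent.* As in [15], smoothness gives the following bound for a normalized step:

$$f(\boldsymbol w_{s+1})\le f(\boldsymbol w_s)-h\|\nabla f(\boldsymbol w_s)\|+2h\|\boldsymbol v_s-\nabla f(\boldsymbol w_s)\|+Lh^2/2.$$

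Take $h$ and $n$ as in Section III-C, and suppose that

$$\mathbb E\|\boldsymbol v_s-\nabla f(\boldsymbol w_s)\|\le\varepsilon/32\quad\text{for all }s.\tag{9}$$

Summing shows that the output has $\mathbb E\|\nabla f\|\le3\varepsilon/16$. It therefore fails with probability at most $3/16$.

*2) Collecting clients.* Call a client *offered* if it is connected or, in the RS case, if RS selects it. The offered sets are independent across rounds and have a permutation-invariant law. A client is offered with some probability $\pi$, and two given clients are offered with probability $O(\pi^2)$.

For free scheduling this holds with $\pi=p$. For RS, the pair probability is at most $m^2/K^2$. Also $\pi K=\mathbb E\min\{N,\mathrm{Bin}(K,p)\}\asymp m$ by the Paley–Zygmund inequality. Below we write $m=\min\{N,\pi K\}$, which changes $m$ by at most a constant factor.

To *collect* $B\le\lceil M/2\rceil$ members of a set of size $M$, accept in each round as many offered, uncollected members as the channels and the quota allow. Choose them uniformly, and discard other uploads. By symmetry, the result is a uniform $B$-subset, given the past.

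Before the collection ends, at least $M/2$ members are uncollected. By the Paley–Zygmund inequality, at least $\lceil\pi M/4\rceil$ of them are offered with probability at least $c\min\{1,\pi M\}$. The expected duration is therefore

$$O\big(1+B/\min\{N,\pi M\}\big).\tag{10}$$

By repeated halving, all $K$ clients can be collected in expected time $O((K/m)\log(2K))$.

*3) Parameters and error.* Let $c_3$ be large. An anchor batch has $\lceil c_3\zeta^2/\varepsilon^2\rceil$ clients if this is at most $K/2$, and all $K$ clients otherwise. Its mean squared error is at most $\varepsilon^2/c_3$, and its expected duration is $O(1+\Lambda V/m)$. Put

$$B_r=\lceil c_3\Lambda r^2\rceil,\qquad M_r=\big\lceil\max\{2B_r,\sqrt{B_rm/\pi}\}\big\rceil.$$

Let $D$ be the largest power of two with $B_D\le V/4$, or $D=1$ if there is none. Then $c\sqrt{V/\Lambda}\le D\le\sqrt V\le n$. For $r<D$, we have $M_r\le\lceil K/2\rceil$ because $m\le\pi K$.

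Each pool is drawn afresh and used for one batch only. The batches are therefore independent uniform subsets of the clients, and $\boldsymbol w_s$ depends only on earlier batches. The error of $\boldsymbol v_s$ is the sum of one anchor error and at most $\Lambda$ difference errors, which are martingale differences. Each difference error has second moment at most $(Lhr)^2/B_r\le\varepsilon^2/(c_3\Lambda)$. This proves (9).

*4) Duration.* By (10), filling a pool and collecting its batch take expected time

$$O\Big(1+\frac{M_r}m+\frac{B_r}{\pi M_r}\Big)=O\Big(1+\frac{\Lambda r^2}m+r\sqrt{\frac\Lambda{m\pi}}\Big).$$

This happens at most $n/r$ times for each $r<D$, and there are $\lceil n/D\rceil$ anchors. The expected total is

$$O\big(n\Lambda^{3/2}(1+\sqrt V/m+1/\sqrt{m\pi})\big).$$

Choosing $D=1$ instead gives $O(n\Lambda(1+V/m))$. Use the better choice and stop at four times its bound. The failure probability is at most $3/16+1/4<1/2$. □

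### D. Proof of the Upper Bound in Theorem 3

A returning client may now be reachable for only one round. We therefore contact new clients continuously and use them when they return.

*1) Choosing the levels.* Here $V=\zeta^2/\varepsilon^2$. Put $V'=c_4V$ with $c_4$ large, and define $\Lambda'$ and $\Gamma'$ as $\Lambda$ and $\Gamma_U$ with $V'$ in place of $V$. Since $\phi$ is nondecreasing, $\Gamma'\le c_4\Gamma_U$. Let $A=c_5\Lambda'^2$ with $c_5$ large. Each step will last $\nu=\lceil A\Gamma'\rceil$ rounds.

Let $r$ be a power of two with $r\nu\le V'/N$. Since $r\nu>\Gamma'$, definition (2) gives $Nr\nu\,\phi(r\nu)\ge A^2r^2$. Splitting the values of $U$ dyadically gives

$$\phi(r\nu)\le\sum_{\ell=2r,4r,\dots}4(r/\ell)^2\,\mathbb P(U\le\ell\nu).$$

Hence $\sum_\ell Nr\nu\,\mathbb P(U\le\ell\nu)/\ell^2\ge A^2/4$. The terms with $\ell>\sqrt{V'}$ contribute at most $4/3$. So some power of two $\ell\in[2r,\sqrt{V'}]$ satisfies

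$$Nr\nu\,\mathbb P(U\le\ell\nu)\ge\frac{A^2\ell^2}{8\Lambda'}.\tag{11}$$

Start with $r_0=1$, and let $r_{i+1}$ be such an $\ell$ for $r=r_i$. Stop at the first $q$ with $r_q\nu>V'/N$. Then $q\le\Lambda'$ and $r_q\le\sqrt{V'}$.

Divide time into aligned *level-$i$ periods* of $u_i=r_i\nu$ rounds. The *snapshot* $\boldsymbol w(I)$ of a period $I$ is the iterate at its start. At its end we form an estimate $\boldsymbol v(I)$ of $\nabla f(\boldsymbol w(I))$.

Hold the iterate at zero for $7u_q$ rounds. Then take one normalized step after each of $n$ level-$0$ periods, using that period's estimate, and output as in Algorithm 1. By Assumption 3, the duration $(n+7r_q)\nu$ is at most $T_1$.

*2) Scheduling.* In the first round of each level-$q$ period, every channel issues a level-$q$ *ticket*. In every other round, each channel independently issues at most one ticket. It has level $q$ with probability $1/16$, and each level $i<q$ with probability $1/(16q)$. A ticket draws clients uniformly, with replacement, until it finds a connected one.

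We analyze an ideal system in which each draw has its own independent link process. It can be coupled with the true system until some client is drawn twice. The expected number of draws is at most $NT_1/p$. The probability of a repeat is thus at most

$$\tfrac18+32(NT_1/p)^2/K\le\tfrac14.$$

In the ideal system, client identities are independent and uniform, and independent of all timing.

A level-$q$ ticket occupies its round of issue. It is always served and uploads at the current level-$q$ snapshot.

A ticket of level $i<q$ occupies its round of issue and the round in which its client first reconnects. It is served in either round if no other ticket of its channel occupies that round. It *succeeds* if it is served in both. Its first upload is at the snapshot of the last completed level-$(i+1)$ period, and its second is at the current level-$i$ snapshot. Snapshots and estimates that do not yet exist are taken to be zero.

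*3) Estimates.* At level $q$, let $\boldsymbol v(I)$ be the mean of the level-$q$ uploads in $I$. Their number stochastically dominates $1+\mathrm{Bin}(Nu_q-1,1/16)$. So the error $e(I)$ satisfies

$$\mathbb E\|e(I)\|^2\le16\zeta^2/(Nu_q)\le16\varepsilon^2/c_4.\tag{12}$$

For a period $I$ of level $i<q$, call a level-$i$ ticket *eligible* if it returns in $I$ with $U\le u_{i+1}$. Let $W$ be the number of successful eligible tickets. Such a ticket, with client $k$ and first snapshot $\boldsymbol w(I')$, contributes

$$\nabla f_k(\boldsymbol w(I))-\nabla f_k(\boldsymbol w(I'))+\boldsymbol v(I').$$

Let $\boldsymbol v(I)$ be the average of these $W$ vectors and one more, the last level-$(i+1)$ estimate completed before $I$. All periods used start at most $3u_{i+1}$ rounds before $I$ does.

The error of $\boldsymbol v(I)$ is a convex combination of level-$(i+1)$ errors plus a new error $e(I)$. Given the timing, the clients used in $I$ are independent of these snapshots, because their uploads enter no earlier estimate. Thus $(1+W)e(I)$ is the sum of $W$ conditionally independent centered terms and one fixed term. Each has second moment at most $(3Lhr_{i+1})^2$. Hence

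$$\mathbb E\|e(I)\|^2\le(3Lhr_{i+1})^2\,\mathbb E\frac1{1+W}.\tag{13}$$

*4) The number of successes.* Let $I$ start after at least $3u_{i+1}$ rounds. By (11), the expected number of eligible tickets is

$$\mu=\frac{Nu_i\,\mathbb P(U\le u_{i+1})}{16q}\ge\frac{A^2r_{i+1}^2}{128\Lambda'^2}.$$

Fix a channel and a value of $U$. For all but at most two return rounds in $I$, neither end of the ticket is the first round of a level-$q$ period. Such a ticket is blocked only by another issue in its return round or another return in one of its two rounds. This has probability at most $1/8+2/16=1/4$. Since $u_i\ge4$, we obtain $\mathbb E[W]\ge3\mu/8$.

The tickets, together with their reconnection times, are independent across channels and rounds of issue. The Efron–Stein inequality bounds $\operatorname{Var}W$ by the expected sum of the squared changes in $W$ caused by deleting one ticket. A deletion changes $W$ by at most two, and each eligible ticket changes its contribution under at most one deletion. Hence $\operatorname{Var}W\le2\mu$.

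Chebyshev's inequality now gives $\mathbb E[1/(1+W)]=O(1/\mu)$. By (13), $\mathbb E\|e(I)\|=O(\varepsilon\Lambda'/A)$.

*5) Total error.* Expand the error of a step through the levels. At level $i$, only periods starting at most $3(u_1+\dots+u_i)\le6u_i$ rounds before the step occur. There are at most seven, each with a coefficient in $[0,1]$. For $i<q$, the initial wait ensures that they start after at least $3u_{i+1}$ rounds. By (12) and the preceding bound, the expected error is at most

$$28\varepsilon/\sqrt{c_4}+O(\varepsilon\Lambda'^2/A).$$

This is at most $\varepsilon/32$ for large $c_4$ and $c_5$, so (9) holds in the ideal system. The true system fails with probability at most $3/16+1/4<1/2$. □
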